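# What Heterogeneous Local Updates Are Worth: Tight Round Complexity of Nonconvex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clients in federated learning (FL) hold different data, participate intermittently, and complete different numbers of local updates. Wang et al. proved that the primal-dual method FedVRA tolerates all three difficulties. However, their bound has a noise floor unless the mini-batch grows, and it does not improve with local work. We determine how much this work can help. We assign each round an explicit *capacity*, limited by the total work, the work of the fastest client, and the dissimilarity of the clients. For every schedule of participation and local work, we prove that no randomized algorithm progresses faster than the capacity allows. We then give an algorithm that attains the capacity term under arbitrary time-varying sampling and with any mini-batch size. Its additional costs, due to sampling and slow clients, scale with the dissimilarity rather than the smoothness. Under uniform sampling, our bounds determine the minimax number of rounds within a polylogarithmic factor for every profile of local updates. They match within a constant factor when the median client is comparable to the slowest.

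## 1. Introduction

In FL, a server and $N$ clients cooperate to solve

$$\min_x\ f(x)\triangleq\sum_{i=1}^N\omega_i f_i(x),\qquad \omega_i>0,\quad \sum_i\omega_i=1, \tag{1}$$

where the smooth, possibly nonconvex cost $f_i$ is available only through stochastic gradients (SGs) at client $i$. We count the communication rounds needed to reach $\|\nabla f(x)\|\le\epsilon$. Two practical constraints complicate this task: partial client participation, and heterogeneous local updates (HLU) [2].

Theorem 1 of Wang et al. [1] covers both constraints in time-varying form, without bounding the data heterogeneity. With $m$ clients sampled per round and mini-batch size $S$, their bound on the average squared gradient after $R$ rounds is $O(\frac{N}{mR}+\frac{N\sigma^2}{mS})$. The first term also carries a penalty parameter of order at least $LN/m$. Neither term improves in order when the clients do more work.

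Other results improve parts of this guarantee. SCAFFOLD [3] and its momentum variant [4] have no noise floor, but assume equal local work and use local steps only to reduce noise. Under Hessian similarity, BVR-L-SGD [5] and CE-LSGD [6] gain more from local steps, provided the SGs themselves are smooth. Jiang et al. [7] obtain the participation factor $1+\sqrt N/m$ with exact gradients and an always-available client. Tovmasyan et al. [8] treat bounded-variance SGs under full participation, and show that SCAFFOLD can lose the benefit of local steps under sampling.

On the minimax side, identical clients with equal work are studied in [9, 10]. For unequal speeds and free communication, the optimal times are known for identical and for arbitrary objectives [11, 12], and the gap between these two cases is examined in [13]. We know of no earlier result that determines the value of HLU when communication rounds are the cost. Table 1 compares the closest upper bounds.

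**Table 1.** Rounds under uniform sampling, in units of $\Delta/\epsilon^2$ and without start-up terms. Here $s=\sigma^2/(S\epsilon^2)$, and $Q$ is a common number of local updates. The other symbols are defined in Section 1.2.

| Algorithm | HLU | Rounds | Requirement |
|---|---|---|---|
| FedVRA [1] | yes | $L(N/m)^2$ | $s\lesssim m/N$ |
| SCAFFOLD [3] | no | $L(N/m)^{2/3}+\frac{Ls}{mQ}$ | |
| SCAFFOLD-M [4] | no | $L(1+\frac{N^{2/3}}m)+\frac{Ls}{mQ}$ | |
| I-CGM-RG-SAGA [7] | no | $\delta(1+\frac{\sqrt N}m)$ | $\sigma=0$, local steps on demand |
| This paper | yes | $\frac L{\bar\kappa}+\frac{\delta\sqrt N}m+\frac{\delta s}{mQ_{\rm har}}$ | |

### 1.1 Contributions

Our main contribution is the capacity $\kappa^r$ defined in (2), which measures what the local work of a round is worth. Theorem 1 gives an algorithm whose dependence on the smoothness is $L\Delta/(\bar\kappa\epsilon^2)$, under arbitrary sampling and time-varying HLU. Theorem 2 proves the corresponding lower bound for every schedule and every randomized algorithm, with no logarithmic loss.

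Corollary 1 and Theorem 3 combine these results into minimax rates under uniform sampling. They show that fast and slow clients play different roles. Fast clients can pay for the curvature of $f$ on behalf of everyone, while slow clients are needed only to track the differences $f_i-f$.

### 1.2 Notations and assumptions

The letters $c,C$ denote positive universal constants.

**Assumption 1 (Smoothness and dissimilarity).** Each $f_i$ is $L$-smooth and each $f_i-f$ is $\delta$-smooth, where $0<\delta\le2L$. The initial point satisfies $f(x_{\rm in})-\inf f\le\Delta$ and $\sum_i\omega_i\|\nabla f_i(x_{\rm in})\|^2\le H^2$.

The value $\delta=2L$ is always valid, so this includes every problem covered by [1].

**Assumption 2 (Bounded variance).** A query by client $i$ at $x$ draws $S$ fresh independent random vectors, each with mean $\nabla f_i(x)$ and variance at most $\sigma^2$. Their average is $g_i(x)$.

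**Assumption 3 (Schedule).** In round $r$, client $i$ can perform $Q_i^r\ge0$ local updates, each consisting of two queries. The active set is $\mathcal A^r=\{i:Q_i^r\ge1\}$. The vectors $(Q_i^r)_i$ are independent across rounds and independent of all other randomness. The probabilities $p_i^r=\Pr(i\in\mathcal A^r)\ge p>0$ are known.

The law of the schedule may vary with $r$, and clients may be arbitrarily correlated within a round. Put $J=1+\sigma^2/(S\epsilon^2)$. The **capacity** of round $r$ is

$$\kappa^r=\min\Big\{\frac{\sum_iQ_i^r}{J},\ \ 1+\frac{\max_iQ_i^r}{J},\ \ \frac L\delta\Big\},\qquad \bar\kappa=\inf_r\mathbb E\kappa^r. \tag{2}$$

One accurate gradient step costs about $J$ updates, which explains the first entry. The second says that clients can share the cost of only about one step per round. The third is the number of steps after which a single client's gradients become unreliable.

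Let $\mathbf 1_i^r$ indicate $i\in\mathcal A^r$. Let $\nu\le1/p$ and $\bar\sigma$ satisfy, for all $r$ and all vectors $u_i$,

$$\mathbb E\Big\|\sum_i\omega_i\Big(\frac{\mathbf 1_i^r}{p_i^r}-1\Big)u_i\Big\|^2\le\nu\sum_i\omega_i\|u_i\|^2,\qquad \mathbb E\sum_{i\in\mathcal A^r}\frac{\omega_i^2\sigma^2}{(p_i^r)^2SQ_i^r}\le\bar\sigma^2. \tag{3}$$

The choices $\nu=1/p$ (by Jensen's inequality) and $\bar\sigma^2=\sigma^2/(pS)$ are always valid.

In the **uniform setting**, $N\ge2$, $\omega_i=1/N$, and $\mathcal A^r$ is a uniform $m$-subset. An active client $i$ performs $Q_i$ updates, where $Q_1\le\dots\le Q_N$. Define

$$\frac1{Q_{\rm har}}=\frac1N\sum_i\frac1{Q_i},\qquad \frac1{Q_\star}=\max_k\frac{k^2}{N^2Q_k}.$$

Then $Q_{\rm har}\le Q_\star\le4Q_{\lceil N/2\rceil}$. In this setting we may take $p=m/N$, $\nu=1/m$ and $\bar\sigma^2=\sigma^2/(mSQ_{\rm har})$.

## 2. Proposed Pool-or-Lead Framework

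### 2.1 Algorithmic development

FedVRA changes its primal and dual variables together in each round. Our method, FedPoL (pool or lead), separates these tasks. In stage $k$, a dual phase computes $v^k\approx\nabla f(x^k)$, and a primal phase then moves to $x^{k+1}$.

**Dual phase.** Client $i$ stores $\lambda_i$, initially zero, and the server stores $\lambda=\sum_i\omega_i\lambda_i$. Write $\bar g_i^r(x)$ for the average of $Q_i^r$ queries at $x$. We use two kinds of poll, each lasting $\ell$ rounds.

- $\mathrm{Diff}(x,y,\ell)$ returns $\frac1\ell\sum_r\sum_{i\in\mathcal A^r}\frac{\omega_i}{p_i^r}\big(\bar g_i^r(x)-\bar g_i^r(y)\big)$.
- $\mathrm{Refresh}(x,\ell)$ holds $\lambda_i$ fixed during the poll and then adds $\frac1\ell\sum_{r:\,i\in\mathcal A^r}(\bar g_i^r(x)-\lambda_i)/p_i^r$ to it. The server updates $\lambda$ from the uploaded summands.

**Primal phase.** Draw an independent $\tau$ with $\Pr(\tau=t)=M^t/(M+1)^{t+1}$ for $t\ge0$. Starting from $z_0=x^k$, take $\tau$ steps

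$$z_{t+1}=z_t-\eta u_t,\qquad u_t=v^k+\text{mean of at least $B$ fresh differences }g_i(z_t)-g_i(x^k), \tag{4}$$

and set $x^{k+1}=z_\tau$. The differences may come from any clients. Each round is used in one of two ways.

- **Lead.** If $\max_iQ_i^r\ge B$, the client with the largest $Q_i^r$ (ties broken by index) performs $\lfloor Q_i^r/B\rfloor$ steps locally, stopping if it reaches step $\tau$. The server adopts its iterate and empties the pool.
- **Pool.** Otherwise, each active client contributes $Q_i^r$ differences at the current point to a pool kept by the server. If the pool now holds at least $B$ differences, the server takes one step and empties it.

> **Algorithm 1 (FedPoL).** Set $x^{-1}=x_{\rm in}$. For $k=-1,0,\dots,T-1$:
>
> 1. If $k\le0$, run $\mathrm{Refresh}(x^k,\lceil4/p\rceil)$ a total of $I_0$ times.
> 2. Compute $v^k$ by the first rule that applies:
>    - If $k=-1$ or $D^2\mid k$, run $\mathrm{Refresh}(x^k,D^2n)$ and set $v^k=\lambda$.
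>    - If $D\mid k$, set $v^k=v^{k-D}+\mathrm{Diff}(x^k,x^{k-D},Dn)$.
>    - Otherwise, set $v^k=v^{k'}+\mathrm{Diff}(x^k,x^{k'},n)$, where $k'=D\lfloor k/D\rfloor$.
> 3. Run the primal phase to obtain $x^{k+1}$.
>
> Output $\hat x$ chosen uniformly from $x^0,\dots,x^T$.

An active client uploads at most one vector and one scalar per round, as in FedVRA. It downloads at most three vectors.

### 2.2 Convergence analysis

The following theorem is proved in Appendix A.

**Theorem 1.** *Let Assumptions 1–3 hold and let $\epsilon^2\le\delta\Delta$. Choose*

$$M=\lceil L/\delta\rceil,\quad \eta=\frac1{7\delta M},\quad B=\lceil16J\rceil,\quad T=\Big\lceil\frac{60\delta\Delta}{\epsilon^2}\Big\rceil,$$

$$n=\Big\lceil400\Big(1+\sqrt{\frac\nu p}+\frac{\bar\sigma^2}{\epsilon^2}\Big)\Big\rceil,\quad D=\Big\lceil\frac2{\sqrt{pn}}\Big\rceil,\quad I_0=\Big\lceil\log_4\Big(2+\frac{H^2}{\epsilon^2}\Big)\Big\rceil.$$

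*Then, for every $S\ge1$, FedPoL satisfies $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$, and its expected number of rounds is*

$$O\left(\frac{I_0}p+\frac{\Delta}{\epsilon^2}\Big[\frac L{\bar\kappa}+\delta\sqrt{\frac\nu p}+\frac{\delta\bar\sigma^2}{\epsilon^2}\Big]\right). \tag{5}$$

The condition $\epsilon^2\le\delta\Delta$ can be met by increasing $\delta$. The only exception is $\epsilon^2>2L\Delta$, when $x_{\rm in}$ is already $\epsilon$-stationary.

**Remark 1 (Comparison with [1]).** Take the least favorable values $\delta=2L$, $\nu=1/p$ and $\bar\sigma^2=\sigma^2/(pS)$, and use $\bar\kappa\ge p/(2J)$. Then (5) becomes

$$O\Big(\frac{I_0}p+\frac{L\Delta}{p\epsilon^2}\Big(1+\frac{\sigma^2}{S\epsilon^2}\Big)\Big).$$

With $p=\inf_{i,r}p_i^r$, the bound of [1] requires $S\gtrsim\sigma^2/(p\epsilon^2)$ and $R\gtrsim(L\Delta+H^2)/(p\epsilon^2)$. Thus even the weakest form of (5) is at least as good, and it has no noise floor.

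The comparison extends to client-specific constants $L_i$, with $\bar L=\sum_i\omega_iL_i$ in place of $L$. Rewrite (1) with weights $\omega_i'=\omega_i(L_i+\bar L)/(2\bar L)$ and costs $\omega_if_i/\omega_i'$. These costs are $2\bar L$-smooth, and $\sigma$ and $H$ at most double.

**Remark 2 (Fixed budget).** Suppose $\delta\Delta/\epsilon^2\ge\ln(2L\Delta/\epsilon^2)$, which always holds for $\delta=2L$. Then a deterministic budget of order (5) suffices for $\mathbb E\|\nabla f(\hat x)\|^2\le2\epsilon^2$; see Appendix A.4.

### 2.3 The capacity cannot be exceeded

We now allow any randomized algorithm. It may know the whole schedule and share all information between rounds. Within round $r$, client $i$ chooses its $2Q_i^r$ queries adaptively from the shared information and its own answers.

The algorithm *succeeds in $R$ rounds* if its output satisfies $\|\nabla f(\hat x)\|\le\epsilon$ with probability at least $2/3$ on every instance of Assumptions 1–2, in every dimension. Let $R^\star$ be the least $R$ for which some algorithm succeeds.

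**Theorem 2.** *Let $N\ge2$ and $\omega_i=1/N$, and suppose an algorithm succeeds in $R$ rounds.*

*(a) For every schedule, if $\epsilon^2\le c\min\{L\Delta,H^2\}$, then*

$$\sum_{r=0}^{R-1}\mathbb E\kappa^r\ge\frac{cL\Delta}{\epsilon^2}.$$

*(b) In the uniform setting, if $\epsilon^2\le c\min\{\delta\Delta,H^2\}/N$, then*

$$R\ge\frac{c\,\delta\Delta}{\epsilon^2}\Big(\frac{\sqrt N}m+\frac{\sigma^2}{mSQ_\star\epsilon^2}\Big).$$

The proof is in Appendix B. By (a), the term $L\Delta/(\bar\kappa\epsilon^2)$ in (5) is optimal for each identically distributed schedule, whatever its correlations and workloads. The next corollary is proved in Appendix C.

**Corollary 1.** *Consider the uniform setting with $\epsilon^2\le c\min\{\delta\Delta/I_0,H^2\}/N$, and put*

$$\mathcal R=\frac\Delta{\epsilon^2}\Big[\frac L{\bar\kappa}+\frac{\delta\sqrt N}m+\frac{\delta\sigma^2}{mSQ_\star\epsilon^2}\Big].$$

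*If $Q_\star=O(Q_{\rm har})$, then $R^\star=\Theta(\mathcal R)$. This holds in particular when $Q_{\lceil N/2\rceil}=O(Q_1)$, with no condition on the faster half. If all $Q_i=Q$, then*

$$R^\star=\Theta\left(\frac\Delta{\epsilon^2}\Big[\delta\Big(1+\frac{\sqrt N}m\Big)+\frac LQ+L\min\Big\{1,\frac{\sigma^2}{SQ\epsilon^2}\Big\}+\frac{L\sigma^2}{mSQ\epsilon^2}\Big]\right).$$

For example, let half the clients perform one update and the others $Q$. For small $\epsilon$,

$$R^\star=\Theta\Big(\Big(\delta+\frac LQ\Big)\frac{\Delta\sigma^2}{mS\epsilon^4}\Big).$$

Speeding up half the clients therefore saves a factor of order $\min\{Q,L/\delta\}$, and no algorithm can save more.

## 3. Connections to Existing FL Algorithms

Several components of FedPoL come from earlier work.

- **FedVRA and SAGA.** Wang et al. [1] observed that the ADMM dual variable is a running average of local SGs. Refresh is a recursion of this kind with importance weights, and is also a SAGA-type estimator [17].
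- **SARAH and nested variance reduction.** Step 2 uses recursive differences [18] on nested time scales [19]. A combination of SAGA with recursive differences under similarity appears in [7], for exact gradients.
- **Corrected local steps.** Letting one client take drift-corrected steps follows [5–8]. The geometric number of steps comes from [20] and is also used in [7].
- **Rennala and Malenia SGD.** Pooling follows Rennala SGD, and the harmonic mean appears in Malenia SGD [11]. The choice between pooling and leading is a round-by-round form of the mini-batch versus single-machine alternative of [9].

The lower bound builds on the zero-chains of [14] and the frontier noise of [15]. Hidden sign vectors, combined with a radial map and a gate, are used by Peng et al. [16] to prove a $\sqrt N$ lower bound for finite sums. We add links of varying scale, so that a single chain enforces all three limits in (2). We also use masks that disclose a fixed fraction of a link, which makes the count of progress deterministic.

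## 4. Extension to a Few Extreme Stragglers

A few very slow clients can make $Q_{\rm har}$ much smaller than $Q_\star$. Their total weight is small, so their contribution to $\nabla f$ changes slowly and can be estimated less often. This closes the gap up to logarithms, as shown in Appendix D.

**Theorem 3.** *In the setting and accuracy range of Corollary 1, every profile $Q_1\le\dots\le Q_N$ satisfies*

$$c\,\mathcal R\le R^\star\le C\,\mathcal R\log^4(2N).$$

## 5. Conclusion

We have replaced the guarantee of [1] by one that has no noise floor and accounts for each client's local work. The capacity term is optimal for every identically distributed schedule. The complete rate is optimal in the uniform setting, up to a polylogarithmic factor for profiles with extreme stragglers.

The upper bound concerns a new algorithm that uses the sampling probabilities. We do not claim that FedVRA itself attains it, or that the two $\delta$-terms in (5) are optimal for every nonuniform schedule.

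## Appendix A. Proof of Theorem 1

### A.1 Preliminary

Define

$$\mathcal E_k=\mathbb E\|v^k-\nabla f(x^k)\|^2,\qquad W_k=\mathbb E\|\nabla f(x^k)\|^2+\delta^2\mathbb E\|x^k-x^{k-1}\|^2,\qquad W=\sum_{k=0}^TW_k.$$

Let $\Gamma(x,y)=\sum_i\omega_i\|\nabla f_i(x)-\nabla f_i(y)\|^2$ and $\Gamma_k=\mathbb E\,\Gamma(x^k,x^{k-1})$. The variance decomposition and Cauchy–Schwarz give, respectively,

$$\Gamma(x,y)\le\delta^2\|x-y\|^2+\|\nabla f(x)-\nabla f(y)\|^2,\qquad \mathbb E\,\Gamma(x^k,x^l)\le(k-l)\sum_{l<j\le k}\Gamma_j. \tag{6}$$

Phase boundaries, and the assignment of queries to steps, depend only on the schedule and the geometric variables. Conditionally on these, the noises of distinct queries are martingale differences and hence orthogonal. Each phase starts at a stopping time, so (3) holds conditionally on its past. Square integrability of all iterates follows by induction from Lemmas 1 and 3.

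### A.2 Overview of the proof

Lemma 1 bounds $W$ by the errors $\mathcal E_k$, and Lemma 2 converts capacity into primal steps. Lemmas 3 and 4 bound the errors by a small multiple of $W$ plus noise. Combining the two bounds gives the theorem.

### A.3 Technical lemmas and their proofs

**Lemma 1.** *With $h=\eta M=1/(7\delta)$,*

$$\mathbb Ef(x^{k+1})+\frac h2W_{k+1}\le\mathbb Ef(x^k)+h\Big(\mathcal E_k+\frac{\epsilon^2}{16}\Big).$$

*Proof.* Extend the phase to an infinite virtual run $(z_t)$, which is independent of $\tau$. Put $r_t=\|z_t-z_0\|^2$.

The error $e_t=u_t-\nabla f(z_t)$ has three parts. The first is $v^k-\nabla f(x^k)$. The second is an average of vectors $\nabla(f_i-f)(z_t)-\nabla(f_i-f)(z_0)$, so its squared norm is at most $\delta^2r_t$ whichever clients are used. The third is centered noise of variance at most $2\sigma^2/(SB)\le\epsilon^2/8$. Hence

$$\mathbb E\|e_t\|^2\le2\mathcal E_k+2\delta^2\mathbb Er_t+\epsilon^2/8.$$

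Since $\eta L\le1/2$, smoothness and Young's inequality give

$$f(z_{t+1})\le f(z_t)-\frac\eta2\|\nabla f(z_t)\|^2-\frac\eta4\|u_t\|^2+\frac\eta2\|e_t\|^2,$$

$$r_{t+1}\le\Big(1+\frac1{2M}\Big)r_t+3M\eta^2\|u_t\|^2.$$

Set $\gamma=1/(12h)$ and $V_t=f(z_t)+\gamma r_t$. The terms in $\|u_t\|^2$ cancel, leaving

$$\mathbb E[V_{t+1}-V_t]\le-\frac\eta2\mathbb E\|\nabla f(z_t)\|^2+\Big(\frac\gamma{2M}+\eta\delta^2\Big)\mathbb Er_t+\eta\Big(\mathcal E_k+\frac{\epsilon^2}{16}\Big).$$

Multiply by $\Pr(\tau>t)=M\Pr(\tau=t)$ and sum over $t<t'$. The left side becomes $\mathbb E[V_{\tau\wedge t'}-V_0]$. Because $\gamma/2-h\delta^2\ge h\delta^2/2$, we obtain

$$\mathbb Ef(z_{\tau\wedge t'})+\frac h2\mathbb E\big[(\|\nabla f(z_\tau)\|^2+\delta^2r_\tau)\mathbf 1_{\tau<t'}\big]\le\mathbb Ef(z_0)+h\Big(\mathcal E_k+\frac{\epsilon^2}{16}\Big).$$

As $f$ is bounded below, Fatou's lemma with $t'\to\infty$ finishes the proof. ∎

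**Lemma 2.** *From any state of a primal phase, the expected number of remaining rounds is at most $70M/\bar\kappa$.*

*Proof.* Note that $B\le17J$. A sequence of consecutive rounds without a step supplies fewer than $B$ differences, so its total capacity is at most $17$. A nonfinal round with $s\ge1$ steps has $\max_iQ_i^r<2sB$, so its capacity is at most $35s$. The final round has capacity at most $M$.

If $\tau'$ steps remain, the remaining rounds therefore have total capacity at most $52(\tau'-1)+17+M$. Given that the phase has not ended, $\tau'-1$ is geometric with mean $M$. The expected total capacity is thus at most $70M$.

Whether a round belongs to the phase is decided before its schedule is drawn. The expected total capacity is therefore at least $\bar\kappa$ times the expected number of rounds. ∎

Let $\mu_i$ start at zero and follow the same updates as $\lambda_i$, at the same points, but with exact gradients. Put $A(x)=\sum_i\omega_i\mathbb E\|\mu_i-\nabla f_i(x)\|^2$.

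**Lemma 3.** *(i) Given the past, $\mathrm{Diff}(x,y,\ell)$ has mean $\nabla f(x)-\nabla f(y)$ and variance at most $(\nu\Gamma(x,y)+2\bar\sigma^2)/\ell$.*

*(ii) Suppose all refreshes have length at least $4/p$. If $A(x)=A$ before $\mathrm{Refresh}(x,\ell)$, then afterwards*

$$A(x)\le A/4,\qquad \mathbb E\|\lambda-\nabla f(x)\|^2\le(2\nu A+4\bar\sigma^2)/\ell.$$

*Proof.* Part (i) follows from (3), independence of the rounds, and the fact that the query noise is centered given the schedule.

For (ii), let $w_i=\frac1\ell\sum_r\mathbf 1_i^r/p_i^r$. Given the past, $\mathbb E(1-w_i)^2\le1/(p\ell)\le1/4$. Moreover,

$$\mu_i^+-\nabla f_i(x)=(1-w_i)(\mu_i-\nabla f_i(x)).$$

This proves the contraction. By (3), it also gives $\mathbb E\|\sum_i\omega_i\mu_i^+-\nabla f(x)\|^2\le\nu A/\ell$.

Put $\zeta_i=\lambda_i-\mu_i$ and $U=\sum_i\omega_i^2\mathbb E\|\zeta_i\|^2$. Since $\zeta_i^+$ equals $(1-w_i)\zeta_i$ plus fresh noise,

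$$U^+\le U/(p\ell)+\bar\sigma^2/\ell.$$

Starting from $U=0$, induction gives $U\le p\bar\sigma^2$ and $U^+\le2\bar\sigma^2/\ell$.

Given the schedule and the geometric variables, $\zeta_i$ is a fixed linear combination of the noises of client $i$. Different $\zeta_i$ are thus orthogonal, and $\mathbb E\|\sum_i\omega_i\zeta_i^+\|^2=U^+$. Combine the two parts using $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$. ∎

**Lemma 4.** *Apply Steps 1–2, with any $n,D$ such that $D^2n\ge4/p$, to any square-integrable points $x^{-1}=x_{\rm in},x^0,\dots,x^{T-1}$, each determined before its dual phase. Then*

$$\sum_{k=-1}^{T-1}\mathcal E_k\le\frac{10\nu D^2}n\Big(4^{-I_0}(H^2+\Gamma_0)+\sum_{k=1}^{T-1}\Gamma_k\Big)+\frac{8(T+1)\bar\sigma^2}n.$$

*Proof.* Lemma 3 gives $\mathcal E_{-1}\le(2\nu4^{-I_0}H^2+4\bar\sigma^2)/n$.

Let $A_e$ be the value of $A(x^{eD^2})$ just before the refresh in Step 2 of stage $eD^2$. Let $Y_e$ be the sum of $\Gamma_j$ over $eD^2<j\le\min\{(e+1)D^2,T-1\}$, and put $Y=\sum_eY_e$. By Lemma 3 and (6),

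$$A_0\le4^{-I_0}(2H^2+2\Gamma_0),\qquad A_{e+1}\le A_e/2+2D^2Y_e.$$

Consequently $\sum_eA_e\le2A_0+4D^2Y$.

For $eD^2\le k<(e+1)D^2$, the error of $v^k$ is the sum of one refresh error, fewer than $D$ errors of polls of length $Dn$, and at most one error of a poll of length $n$. Each Diff error is centered given the earlier errors. With $k'=D\lfloor k/D\rfloor$, it follows that

$$\mathcal E_k\le\frac{2\nu A_e+4\bar\sigma^2}{D^2n}+\frac{\nu Y_e+2\bar\sigma^2}n+\frac{\nu D\sum_{k'<j\le k}\Gamma_j+2\bar\sigma^2}n.$$

Each $e$ serves at most $D^2$ stages, and each $\Gamma_j$ occurs in the last term for at most $D$ stages. Hence

$$\sum_{k=0}^{T-1}\mathcal E_k\le\frac\nu n(4A_0+10D^2Y)+\frac{8T\bar\sigma^2}n.$$

Adding $\mathcal E_{-1}$ proves the claim. ∎

### A.4 Main proof of Theorem 1

**Accuracy.** By (6), $\Gamma_0\le2W_0+2H^2$ and $\Gamma_k\le2W_k+2W_{k-1}$ for $k\ge1$. Since $4^{-I_0}H^2\le\epsilon^2$, the bracket in Lemma 4 is at most $3\epsilon^2+4W$. Using $D^2\le2+8/(pn)$ and $\nu\le\sqrt{\nu/p}$,

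$$\frac{\nu D^2}n\le\frac{2\nu}n+\frac{8\nu}{pn^2}\le\frac1{160}. \tag{7}$$

Lemma 4 therefore yields

$$\sum_{k=-1}^{T-1}\mathcal E_k\le\frac{W+\epsilon^2}4+\frac{(T+1)\epsilon^2}{16}. \tag{8}$$

Summing Lemma 1 gives $W\le14\delta\Delta+2\sum_k\mathcal E_k+(T+1)\epsilon^2/8$. Substituting (8) and rearranging,

$$W\le28\delta\Delta+\epsilon^2+(T+1)\epsilon^2/2\le(T+1)\epsilon^2.$$

Thus $\mathbb E\|\nabla f(\hat x)\|^2\le W/(T+1)\le\epsilon^2$.

**Rounds.** The dual phases take at most

$$2I_0\lceil4/p\rceil+2D^2n+3Tn=O(I_0/p+Tn) \tag{9}$$

rounds. By Lemma 2 and $M\le2L/\delta$, the primal phases take $O(L\Delta/(\bar\kappa\epsilon^2))$ rounds in expectation. Since $\delta\le L/\bar\kappa$, the total is (5). ∎

**Proof of Remark 2.** By Lemma 2 and Markov's inequality, each block of $\lceil140M/\bar\kappa\rceil$ primal rounds ends the current phase with conditional probability at least $1/2$. By Azuma's inequality, $4(T+1)$ blocks fail to finish all phases with probability at most $e^{-(T+1)/2}\le\epsilon^2/(2L\Delta)$. In that event, return $x_{\rm in}$, whose squared gradient is at most $2L\Delta$. ∎

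## Appendix B. Proof of Theorem 2

### B.1 Preliminary

In this appendix $T$ is the length of a chain. Choose scales $s_1,\dots,s_T\ge1$ with $s_{j+1}\le2s_j$. Draw $u_1,\dots,u_T$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. For $x=(x_1,\dots,x_T)\in(\mathbb R^d)^T$, set

$$\rho(z)=\frac z{\sqrt{1+\|z\|^2}},\qquad \rho_j=\rho(x_j/s_j),\qquad y_j=\langle u_j,\rho_j\rangle,\qquad y_0=1.$$

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,3/4]$ and $1$ on $[4/5,\infty)$. Given diagonal matrices $P_{ij}$ with $\frac1N\sum_iP_{ij}=I$, define

$$F_i(x)=\sum_{j=1}^Ts_j\Big[\frac{\|x_j\|^2}{64s_j^2}-\psi(y_{j-1})\big(1+\langle P_{ij}u_j,\rho_j\rangle\big)\Big],\qquad F=\frac1N\sum_iF_i.$$

Let $\theta_j=\max_i\|P_{ij}u_j\|\ge1$, which does not depend on the signs, and let $\theta=\max_j\theta_j$. Link $j$ is *public* if $P_{ij}=I$ for all $i$, and *private* otherwise. We require

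$$\theta_j\le s_j\delta/L\quad\text{for every private link.} \tag{10}$$

To define the SGs, split the $d$ coordinates into $K$ equal parts. A *mask* $Z$ is $K$ times the projection onto a uniformly random part. Let $j(x)=1+\max\{j\ge0:y_j>3/4\}$.

One sample at $x$ is the gradient of $F_i$ after replacing $P_{ij}$ by $ZP_{ij}$ for the single index $j=j(x)$. This index is held fixed when differentiating, and nothing is replaced if $j(x)=T+1$.

### B.2 Technical lemmas and their proofs

**Lemma 5.** *We have $F(0)-\inf F\le2\sum_js_j$, $\|\nabla^2F\|\le C$ and $\|\nabla^2(F_i-F)\|\le C\delta/L$. The samples are unbiased, with variance at most $C(K-1)\theta^2$.*

*Proof.* The first claim follows from $F(0)\le0$ and $|y_j|\le1$.

The value, gradient and Hessian of $z\mapsto\langle w,\rho(z)\rangle$ are bounded by $\|w\|$, $\|w\|$ and $6\|w\|$. Since $s_{j-1}\ge s_j/2$, the function $s_j\psi(y_{j-1})\langle w,\rho_j\rangle$ has gradient norm at most $C\|w\|$ and Hessian norm at most $C\|w\|/s_j$. Likewise, $s_j\psi(y_{j-1})$ has Hessian norm at most $C/s_j$.

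Each link involves only two adjacent blocks, so summing over links at most doubles the Hessian bound. For $F$, take $w=u_j$. For $F_i-F$, take $w=(P_{ij}-I)u_j$. This vanishes on public links and has norm at most $2\theta_j$ on private ones, so (10) applies.

Finally, a sample is affine in $Z$, with $\mathbb EZ=I$ and $\mathbb E\|(Z-I)w\|^2=(K-1)\|w\|^2$. The gradient bound above gives the variance. ∎

**Lemma 6.** *If $y_T\le3/4$, then $\|\nabla F(x)\|>1/300$.*

*Proof.* Let $j$ be the first index with $y_j<4/5$, so that $\psi(y_{j-1})=1$. Write $u,\rho,y$ for $u_j,\rho_j,y_j$, and let $t=\sqrt{1+\|x_j/s_j\|^2}$. Since $\psi'\ge0$ and $1+y_{j+1}\ge0$ when $j<T$,

$$b\triangleq\nabla_{x_j}F=\frac{t\rho}{32}-\frac at(u-y\rho)\quad\text{for some }a\ge1.$$

Note that $\|\rho\|^2=1-t^{-2}$. There are three cases.

- If $t\le2$, then $\|u-y\rho\|\ge t^{-2}$, and $\|b\|\ge1/8-1/16$.
- If $t>2$ and $y\le0$, then $\langle b,\rho\rangle=(t-1/t)/32-ay/t^3\ge3/64$.
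- If $t>2$ and $0<y<4/5$, let $w=(1-y^2)\rho-yu/t^2$. Then $\|w\|\le2$ and $\langle w,u-y\rho\rangle=0$. Hence $\langle b,w\rangle=t(1-y^2-t^{-2})/32\ge0.22/32$.

In each case $\|b\|>1/300$. ∎

**Rescaling.** Put $\epsilon'=300\epsilon$ and $L'=L/C$ for a sufficiently large $C$. Let $f_i(x)=(\epsilon'^2/L')F_i(L'x/\epsilon')$ and $x_{\rm in}=0$. By Lemma 5, Assumptions 1–2 hold provided that

$$\sum_js_j\le\Lambda\triangleq\frac{cL\Delta}{\epsilon^2},\qquad K=1+\Big\lfloor\frac{c\sigma^2}{\theta^2\epsilon^2}\Big\rfloor,\qquad \frac{\epsilon'^2}N\sum_i\|P_{i1}u_1\|^2\le H^2. \tag{11}$$

By Lemma 6, an $\epsilon$-stationary output must have $y_T>3/4$. We continue in the unscaled coordinates.

**Ledgers.** A *ledger* is a set of positions of signs, initially empty. Block $j$ is *open* if the ledger contains more than $d/2$ of its positions. The *frontier* $j^*$ is the first block that is not open, or $T+1$ if there is none.

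At the start of a round, each client copies the common ledger. A query with masks $Z_1,\dots,Z_S$ adds to that copy the positions of block $j^*$ in the supports of the matrices $Z_lP_{ij^*}$. It adds nothing if $j^*=T+1$. At the end of the round, the copies are merged.

By induction, every ledger is empty beyond its frontier. We may assume that all allowed queries are made. The ledgers then depend only on the schedule and the masks.

If the common ledger holds $d_j$ positions of block $j$ after $r$ rounds, put

$$\Phi^r=\sum_j\min\{1,2d_j/d\}.$$

**Lemma 7.** *If an algorithm succeeds in $R$ rounds and $d$ is a sufficiently large multiple of $2NK$, then $\mathbb E\Phi^R\ge T/2$.*

*Proof.* Condition on the schedule, the masks and the algorithm's random seed. All ledgers are now fixed. Call a sign *known* if it is in the ledger or in an open block. Call $x$ *safe* if $y_j\le3/4$ for all $j\ge j^*$.

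Consider a surrogate oracle that sets $\psi(y_j)=\psi'(y_j)=0$ for $j\ge j^*$ and computes $j(x)$ from the earlier blocks only. It agrees with the true oracle at safe points. Its answer does not involve $u_j$ for $j>j^*$. It involves $u_{j^*}$ only when $y_{j^*-1}>3/4$, and then only through the vectors $Z_lP_{ij^*}u_{j^*}$.

By induction, each query point of the surrogate run, and its output, is therefore a function of the signs known at that moment.

Fix such a point and a block $j\ge j^*$. By Cauchy–Schwarz, the known signs contribute at most $1/\sqrt2$ to $y_j$. The remaining signs are independent of the point. Hoeffding's inequality shows that they contribute more than $0.04$ with probability at most $e^{-d/1250}$. Note that $1/\sqrt2+0.04<3/4$.

Choose $q$ so that the total number of queries is at most $q$ with probability at least $0.99$. Then choose $d$ so that $(q+1)Te^{-d/1250}\le0.01$. With probability at least $0.98$, all queries and the output are safe, and the two runs coincide.

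On this event, success requires block $T$ to be open, which forces $\Phi^R=T$. Averaging over the signs and applying Markov's inequality gives $2/3\le0.02+\mathbb E\Phi^R/T$. ∎

### B.3 Main proof of Theorem 2

**Part (a).** Let $b$ be the least power of two with $b\ge3L/\delta$, so that $2\le b<6L/\delta$. Repeat the scale pattern

$$\underbrace{1,\dots,1}_{b\text{ links}},\ 2,\ 4,\ \dots,\ b.$$

A period has at most $2b$ links. The first $T$ scales sum to at most $3T$, so we take $T=\lfloor\Lambda/3\rfloor$.

Only the last link of each period is private. For this link, split the clients into two groups of size at least $N/3$, and assign each group half of the coordinates. Let $P_{ij}$ be the projection onto the assigned half, multiplied by $N$ divided by the group size. Then $\theta\le3$, and (10) and (11) hold.

A query adds at most a fraction $\min\{1,S/K\}\le C/J$ of a block. Hence

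$$\Phi^{r+1}-\Phi^r\le C\sum_iQ_i^r/J.$$

Let $j_0$ be the common frontier at the start of round $r$. All later blocks are empty. To open one of them in its own copy, a client needs at least $cJ$ queries. It cannot open such a block at all if the link is private, because it sees only half of the positions.

The frontier of client $i$ therefore stays at most $j_0+1+\min\{CQ_i^r/J,\,2b\}$. Only blocks from $j_0$ to the largest such frontier can change $\Phi$, so

$$\Phi^{r+1}-\Phi^r\le2+\min\Big\{\frac{C\max_iQ_i^r}J,\ 2b\Big\}.$$

Together, the two bounds give $\Phi^{r+1}-\Phi^r\le C\kappa^r$. Lemma 7 proves (a).

**Part (b).** We use two instances. Each has constant scale $s_j=2\theta L/\delta$ and length $T=\lfloor\Lambda/s_1\rfloor$. In both, $\theta\le N$ and $\frac1N\sum_i\|P_{i1}u_1\|^2\le N$. Thus (10) and (11) hold, and $T\ge c\delta\Delta/(\theta\epsilon^2)$.

In the first instance, split the coordinates into $N$ equal parts, and let $P_{ij}$ be $N$ times the projection onto part $i$. Then $\theta=\sqrt N$. A client cannot open an empty block, so it touches at most two blocks per round. Hence $\Phi^R\le4mR/N$, and Lemma 7 gives

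$$R\ge\frac{c\,\delta\Delta\sqrt N}{m\epsilon^2}.$$

In the second instance, we may assume $\sigma>0$. Fix $k$, and let $P_{ij}=(N/k)I$ for $i\le k$ and $P_{ij}=0$ otherwise. Then $\theta=N/k$, and only the $k$ slowest clients add positions. The expected increase of $\Phi$ per round is at most

$$\frac{mk}N\cdot2Q_k\cdot\frac{2S}K\le\frac{Cm\theta Q_kS\epsilon^2}{\sigma^2}.$$

Lemma 7 gives

$$R\ge c\,\frac{k^2}{N^2Q_k}\cdot\frac{\delta\Delta\sigma^2}{mS\epsilon^4}.$$

Maximize over $k$ and average the two bounds. ∎

## Appendix C. Proof of Corollary 1

Theorem 2 gives $R^\star\ge c\mathcal R$ for every profile.

For the upper bound, run FedPoL with accuracy $\epsilon/3$. This reduces $\bar\kappa$ by at most a factor of $9$. Stop after six times the bound on the expected number of rounds. By Markov's inequality, the failure probability is at most $1/9+1/6<1/3$.

In the stated range, $I_0/p=O(\delta\Delta/(m\epsilon^2))$. Also $\sqrt{\nu/p}=\sqrt N/m$. Thus (5) is $O(\mathcal R)$ when $Q_\star=O(Q_{\rm har})$.

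For equal workloads, substitute $1/\bar\kappa=\max\{J/(mQ),\,J/(J+Q),\,\delta/L\}$. ∎

## Appendix D. Proof of Theorem 3

Only the upper bound remains. Let $G=\lfloor\log_2N\rfloor+1$. For $0\le g<G$, define

$$\mathcal G_g=\{i\le N:2^g\le i<2^{g+1}\},\qquad b_g=\frac{2^g}N,\qquad t_g=\Big\lceil\frac1{12Gb_g}\Big\rceil.$$

Then $b_gt_g\le2$ and $t_g\le N\le T$. Set

$$n=\Big\lceil CG^3\Big(1+\frac{\sqrt N}m+\frac{\sigma^2}{mSQ_\star\epsilon^2}\Big)\Big\rceil.$$

Keep the primal phases unchanged. For each group, run a separate copy of Steps 1–2 in its own rounds, treating the costs of all other clients as zero. Copy $g$ operates on the points $x^{-1},x^0,x^{t_g},x^{2t_g},\dots$, with base length $nt_g$ and $D_g=\lceil2/\sqrt{pnt_g}\rceil$. Let $v^k$ be the sum of the latest group estimates. We verify (8).

Let $\Gamma_k^g$ be the part of $\Gamma_k$ due to $\mathcal G_g$. Assumption 1 gives $\Gamma_k^g\le4b_g(W_k+W_{k-1})$ for $k\ge1$, so $\sum_{k\ge1}\Gamma_k^g\le8b_gW$. Every client in $\mathcal G_g$ has $Q_i\ge b_g^2Q_\star$. The group's noise parameter $\bar\sigma^2$ in (3) is therefore at most $\sigma^2/(mSQ_\star b_g)$.

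**Estimation error.** By (6), the bracket in Lemma 4 for copy $g$ is at most

$$3\epsilon^2+2W+8b_gt_gW\le18(W+\epsilon^2).$$

The copy produces at most $3T/t_g\le36Gb_gT$ estimates, and each is used in at most $t_g$ stages. Its mean squared errors, summed over all stages, are thus at most

$$\frac{180\nu D_g^2}n(W+\epsilon^2)+\frac{288\,GT\sigma^2}{nmSQ_\star}.$$

**Staleness.** The estimate used at stage $k\ge0$ refers to $x^{k'}$, where $k'=t_g\lfloor k/t_g\rfloor$. By Cauchy–Schwarz, the mean squared change in $\frac1N\sum_{i\in\mathcal G_g}\nabla f_i$ between these two points is at most $b_g(k-k')\sum_{k'<j\le k}\Gamma_j^g$. Summing over $k$ gives at most

$$8b_g^2(t_g-1)^2W\le\frac W{18G^2}.$$

**Combination.** The error of $v^k$ is a sum of $2G$ terms. Using the first inequality in (7), which also holds with $D_g$ in place of $D$,

$$\sum_k\mathcal E_k\le\frac W9+360G^2\Big(\frac{2\nu}n+\frac{8\nu}{pn^2}\Big)(W+\epsilon^2)+\frac{576\,G^3T\sigma^2}{nmSQ_\star}.$$

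For a large enough constant in $n$, this implies (8). The accuracy guarantee follows as in Appendix A.4.

By (9), each copy uses $O(I_0/p+Tn)$ rounds. The expected total is therefore

$$O\Big(\frac{L\Delta}{\bar\kappa\epsilon^2}+\frac{GI_0}p+GTn\Big)=O(G^4\mathcal R).$$

The truncation argument of Appendix C completes the proof. ∎
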